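# No-Φ-Regret Learning in Convex Games from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon, Greenwald and Marks (2008) showed how to achieve no Φ-regret against convex losses when the transformations in Φ belong to a reproducing-kernel Hilbert space. Their theorem needs a fixed-point subroutine, an external-regret minimizer over Φ, and the whole loss function after every round. We remove all three requirements and determine the price. Suppose the learner sees only the loss it pays, the Hilbert space has dimension $p\le\infty$, and the transformations have norm at most $B$. Then the optimal worst-case Φ-regret over $T$ rounds is $\min\{\sqrt{pT},\ \sqrt B\,T^{3/4},\ T\}$, up to factors polynomial in $\log T$ and the action dimension $d$. A polynomial-time algorithm attains the $T^{3/4}$ rate for every bounded kernel. The upper bounds hold with high probability against adaptive adversaries. The lower bound holds against oblivious adversaries, already when $d$ is polylogarithmic in $T$. We also give matching bounds for arbitrary transformation sets in terms of metric entropy.

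## 1. Introduction

An agent in a repeated game often learns nothing from a round except its own payoff. We would like such an agent to be sure that, in hindsight, no rule $\phi$ from a large set Φ would have helped it by replacing each action $a$ with $\phi(a)$. This property is called *no Φ-regret*. When all agents have it, their joint play approaches the Φ-equilibria of the game (Stoltz & Lugosi, 2007).

For convex action sets and convex losses, the basic result is Theorem 1 of Gordon et al. (2008); see also Hazan and Kale (2007). It applies to sets Φ in a reproducing-kernel Hilbert space (RKHS). It runs an external-regret algorithm over Φ and plays a fixed point of each transformation that this algorithm proposes. Either subroutine can be intractable, and the learner must be told the entire loss function. Gordon et al. name bandit feedback as a necessary further development.

Recent work has concentrated on the subroutines. Zhang et al. (2024) replaced fixed points with expected fixed points. Daskalakis et al. (2025) avoided optimizing over Φ for linear transformations, and Zhang et al. (2025) did so for transformations of polynomial dimension. Anagnostides et al. (2026a) extended the latter result to convex losses. For linear losses, Anagnostides et al. (2026b) obtained the optimal rate against linear transformations, and Farina and Perdomo (2026) gave a route through multicalibration that also covers kernels. These results use the loss function or its gradient.

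With bandit feedback, swap regret has been studied for finite action sets (Blum & Mansour, 2007; Ito, 2020; Dagan et al., 2024) and for combinatorial sets with linear losses (Kontogiannis et al., 2026). Discretizing a convex set and applying a finite-action algorithm gives an exponent of $T$ that tends to 1 as $d$ grows. For convex losses, $\mathrm{poly}(d)\sqrt T$ bounds are known up to logarithms for *external* regret (Bubeck et al., 2017; Lattimore, 2020; Bakhtiari et al., 2026). We know of no published $\mathrm{poly}(d)\,T^{1-c}$ bound on Φ-regret for convex losses under bandit feedback, even for linear transformations.

In this paper we obtain the conclusion of Gordon et al.'s theorem from loss values alone, with neither subroutine, at the optimal rate in $T$, $p$ and $B$ up to logarithms. For finite-dimensional Φ the $\sqrt T$ rate survives. For a general RKHS it becomes $T^{3/4}$. Thus the exponent of one-point gradient descent (Flaxman et al., 2005), which is suboptimal for external regret, is optimal here.

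The lower bound needs the most new work. Similar exponents occur in contextual bandits (Akhavan et al., 2024), where the environment supplies the inputs to the comparator. In Φ-regret those inputs are the learner's own actions. A learner might therefore hide from a rich set Φ by using only a few actions, and we must rule this out in low dimension.

## 2. The General Algorithm

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. The feasible region $A$ is convex and compact, with $r\mathbb B\subseteq A\subseteq\mathbb B$ for some $r>0$. Let $L$ be the set of convex 1-Lipschitz functions from $A$ to $[0,1]$.

In round $t$ an adversary picks $l_t\in L$, knowing everything from earlier rounds, including the learner's coin flips. The learner uses fresh coins to pick $a_t\in A$, and **observes only the number $l_t(a_t)$**. For a set Φ of maps from $A$ to $A$, the Φ-regret is

$$\rho_T^\Phi=\sup_{\phi\in\Phi}\sum_{t=1}^T\big(l_t(a_t)-l_t(\phi(a_t))\big).$$

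Bounded loss values and a randomized learner are both necessary under this feedback, even for external regret. Under full feedback boundedness is no restriction, since one can shift and rescale the losses.

Throughout, $T\ge2$, $\delta\in(0,1/2]$ and $\lambda=\log(8dT/\delta)$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

Let $\mathcal H$ be an RKHS on $A$ with a measurable kernel satisfying $K(a,a)\le1$. On $\mathcal H^d$, the squared norm is the sum of the squared norms of the coordinates. So $\langle\phi,\,uK(a,\cdot)\rangle=\langle\phi(a),u\rangle$ for $u\in\mathbb R^d$. Call Φ a **$(p,B)$-set** if its members map $A$ into $A$ and have norm at most $B$ in $\mathcal H^d$, for such an $\mathcal H$ of dimension at most $p$.

**Theorem 1** *Let $1\le p\le\infty$ and $B\ge1$.*

*(a) For every $(p,B)$-set, the algorithm of Fig. 1 guarantees, with probability at least $1-\delta$,*
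$$\rho_T^\Phi\le C\sqrt{dB/r}\;\lambda^{1/4}\,T^{3/4}.$$
*Each round uses $O(T^{1/4})$ projections onto $A$, $O(T^{5/4})$ kernel evaluations and $O(dT^{5/4})$ other operations. The algorithm needs no description of Φ beyond $K$ and $B$.*

*(b) For every $(p,B)$-set, some learner guarantees, with probability at least $1-\delta$,*
$$\rho_T^\Phi\le C\min\Big\{d^{5/2}\lambda\sqrt{pT},\ \ d^{5/4}\sqrt{B\lambda}\;T^{3/4},\ \ T\Big\}.$$

*(c) Let $A=\mathbb B$, $C\log^9T\le d\le\sqrt T$ and $p\ge2d$. There is a convex, compact $(p,B)$-set of continuous maps such that every learner has, on some fixed loss sequence,*
$$\mathbb E\,\rho_T^\Phi\ge\frac{c}{\log^7T}\,\min\Big\{\sqrt{pT},\ \sqrt B\,T^{3/4},\ T\Big\}.$$

The set in (c) satisfies the hypotheses of Gordon et al., whose algorithm, run with gradient descent, has regret $O(B\sqrt T)$ on it under full feedback. The exponent $3/4$ is therefore the cost of the weaker feedback. We prove (a) in Sec. 2.1, (b) in Sec. 2.2, and (c) in Sec. 3.

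### 2.1. General Kernels

Set
$$s=\sqrt{dBr}\,(\lambda/T)^{1/4},\qquad \Gamma=2d/s,\qquad \eta=\frac{B}{\Gamma\sqrt T},\qquad M=\lceil T^{1/4}\rceil .$$
The bound in (a) equals $CsT/r$. If $s>r$ it holds for any play, so assume $s\le r$; this implies $\lambda\le T$. Let $\Pi$ be the Euclidean projection onto $A_s=(1-s/r)A$. By convexity, $A_s+s\mathbb B\subseteq A$.

> Start with $w_1=0\in\mathcal H^d$. For $t=1,\dots,T$:
>
> 1. Draw $J$ uniformly from $\{0,\dots,M-1\}$. Starting at $x=0$, repeat $J$ times the step $x\leftarrow\Pi(w_t(x))+su$, each time with a fresh uniform unit vector $u$. Call the result $x_t$.
> 2. Let $y_t=w_t(x_t)$ and $z_t=\Pi(y_t)$. Draw a uniform unit vector $u_t$, play $a_t=z_t+su_t$, and observe $l_t(a_t)$.
> 3. Let $n_t=(y_t-z_t)/\|y_t-z_t\|$, or $n_t=0$ if $y_t=z_t$. Let $\hat g_t=(d/s)\,l_t(a_t)\,u_t+n_t$.
> 4. Let $w_{t+1}=w_t-\eta\,\hat g_tK(x_t,\cdot)$, rescaled to norm $B$ if its norm exceeds $B$.
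>
> *Figure 1.* Φ-regret minimization from loss values.

The map $w_t$ need not send $A$ into $A$ or have a fixed point. It defines a Markov chain on $A$, and $x_t,a_t$ are consecutive states of that chain. Write $\mathbb E_t$ for expectation given $l_t$ and the earlier rounds. For any measurable $F:A\to[0,1]$ determined by this information, the average over $J$ telescopes, giving

$$\mathbb E_t[F(x_t)-F(a_t)]\le1/M.\tag{1}$$

Averaging along a trajectory comes from Zhang et al. (2024) and Cai et al. (2024). Drawing a state and then taking one more step is as in Ito (2020). The gradient estimate is that of Flaxman et al. (2005), and the term $n_t$ follows Cutkosky and Orabona (2018).

We need (1) for a transformation chosen in hindsight. For this we encode transformations by perceptron updates, in the manner of Ben-David et al. (2009). Fix a $\frac12$-net $U$ of the unit sphere with $|U|\le5^d$. Given $\phi,\psi\in\mathcal H^d$ and a point $x$ with $\|\phi(x)-\psi(x)\|>\epsilon$, there is $u\in U$ with $\langle u,\phi(x)-\psi(x)\rangle>\epsilon/2$. A **correction** at $x$ replaces $\psi$ by $\psi+\frac\epsilon2uK(x,\cdot)$.

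**Lemma 2** *If $\|\phi\|\le B$, any sequence of corrections starting from $\psi=0$ has length at most $4B^2/\epsilon^2$.*

PROOF: A correction changes $\|\phi-\psi\|^2$ by $-\epsilon\langle u,\phi(x)-\psi(x)\rangle+\epsilon^2K(x,x)/4\le-\epsilon^2/4$. □

PROOF OF THEOREM 1(a): The regret against $\phi$ is $S_1(\phi)+S_2(\phi)$, where
$$S_1(\phi)=\sum_t\big(l_t(a_t)-l_t(\phi(x_t))\big),\qquad S_2(\phi)=\sum_t\big(l_t(\phi(x_t))-l_t(\phi(a_t))\big).$$

*The first sum.* Extend $l_t$ to a convex 1-Lipschitz function on $\mathbb R^d$, and let $\tilde l_t(z)$ be its average over $z+s\mathbb B$. This function is convex, 1-Lipschitz and within $s$ of $l_t$. By Flaxman et al. (2005), its gradient $g_t=\nabla\tilde l_t(z_t)$ satisfies
$$g_t=\mathbb E_t\big[(d/s)\,l_t(a_t)\,u_t\mid x_t\big].$$
Hence $\xi_t=\hat g_t-g_t-n_t$ satisfies $\mathbb E_t[\xi_t\mid x_t]=0$. Both $\hat g_t$ and $\xi_t$ have norm at most $\Gamma$.

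Let $w=(1-s/r)\phi$, which maps $A$ into $A_s$. Then
$$\begin{aligned}l_t(a_t)-l_t(\phi(x_t))&\le4s/r+\tilde l_t(z_t)-\tilde l_t(w(x_t))\\&\le4s/r+\langle g_t,\ z_t-w(x_t)\rangle\\&\le4s/r+\langle g_t+n_t,\ y_t-w(x_t)\rangle\\&=4s/r+\big\langle(\hat g_t-\xi_t)K(x_t,\cdot),\ w_t-w\big\rangle .\end{aligned}$$
The third line adds two nonnegative terms. The term $\langle g_t+n_t,y_t-z_t\rangle$ is nonnegative because $\|g_t\|\le1$. The term $\langle n_t,z_t-w(x_t)\rangle$ is nonnegative because $z_t$ is the projection of $y_t$ onto $A_s$.

Step 4 is projected gradient descent (Zinkevich, 2003), so
$$\sum_t\langle\hat g_tK(x_t,\cdot),\,w_t-w\rangle\le\frac{B^2}{2\eta}+\frac{\eta\Gamma^2T}2=B\Gamma\sqrt T.$$
By Azuma's inequality, $-\sum_t\langle\xi_tK(x_t,\cdot),w_t\rangle\le B\Gamma\sqrt{2T\lambda}$ except with probability $e^{-\lambda}$. A Hilbert-space martingale with $T$ increments of norm at most $\Gamma$ has norm at most $\Gamma\sqrt{2T\lambda}$ except with probability $2e^{-\lambda}$ (Pinelis, 1994). We apply this to $\sum_t\xi_tK(x_t,\cdot)$. Neither event depends on $\phi$, so for all $\phi$ at once,
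$$S_1(\phi)\le4sT/r+4B\Gamma\sqrt{T\lambda}=12\,sT/r.$$

*The second sum.* Let $\epsilon=\sqrt B\,(d\lambda/T)^{1/4}$ and $k=\lfloor4B^2/\epsilon^2\rfloor$. Then $\epsilon\le s/r\le1$ and $kd\lambda\le4\epsilon^2T$.

A *code* is a list of at most $k$ entries. Each entry names a round $j$, one of the two symbols $x_j,a_j$, and a vector $u\in U$. The number $N$ of codes satisfies
$$\log N\le k\log(1+2T5^d)\le C\epsilon^2T.$$
Given a code, let $\psi_t$ be the sum of $\frac\epsilon2uK(x,\cdot)$ over its entries from rounds before $t$, where $x$ is the point the entry names. Let $F_t=l_t\circ\Pi_A\circ\psi_t$, with $\Pi_A$ the projection onto $A$.

For a fixed code, (1) applies to $F_t$. By Azuma's inequality and a union bound, except with probability $e^{-\lambda}$ every code satisfies
$$\sum_t\big(F_t(x_t)-F_t(a_t)\big)\le T/M+\sqrt{2T(\log N+\lambda)}\le C\epsilon T.\tag{2}$$
Here we used $1/M\le\epsilon$ and $\lambda\le\epsilon^2T$.

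Now fix an outcome satisfying (2), and any $\phi\in\Phi$. Visit $x_1,a_1,x_2,a_2,\dots$ in order, making corrections at each point until the error there is at most $\epsilon$. By Lemma 2, these corrections form a code. In a round with no correction, $F_t$ is within $\epsilon$ of $l_t\circ\phi$ at both $x_t$ and $a_t$. At most $k$ rounds contain a correction. Therefore
$$S_2(\phi)\le C\epsilon T+2\epsilon T+2k\le CsT/r.$$
The total failure probability is at most $4e^{-\lambda}\le\delta$.

*Running time.* The map $w_t$ is a sum of fewer than $t$ kernel terms, and round $t$ evaluates it at most $M$ times. Its norm can be updated from $w_t(x_t)$ and $K(x_t,x_t)$. A projection onto $A_s$ is a rescaled projection onto $A$. □

### 2.2. Finite-dimensional and Arbitrary Φ

Part (b) follows from a bound that assumes no structure on Φ. Fix a $\frac1T$-net $X\subseteq A$ with $|X|\le(3T)^d$. Say that a set of maps from $X$ to $A$ is an *$\epsilon$-cover* if each $\phi\in\Phi$ is within $\epsilon$ of one of them everywhere on $X$. Let $h_\Phi(\epsilon)$ be the logarithm of the smallest size of an $\epsilon$-cover.

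**Theorem 3** *For any set Φ of maps from $A$ to $A$ and any $\epsilon>0$, some learner guarantees, with probability at least $1-\delta$,*
$$\rho_T^\Phi\le\epsilon T+Cd^2\sqrt{\lambda T\,(h_\Phi(\epsilon)+\lambda)}.$$

The proof adapts exploration by optimization (Lattimore & Szepesvári, 2020; Foster et al., 2022) to comparators that depend on the action played. Its Bayesian update is in the spirit of Xu and Zeevi (2023).

The geometric input is Theorem 3 of Lattimore (2020), which reads as follows. Let $\mathcal K\subset\mathbb R^d$ be a convex body containing a unit ball, and let $m=1/((T+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathcal F$ be the set of $T$-Lipschitz, $m$-strongly convex functions from $\mathcal K$ to $[0,1]$. For any $\bar f\in\mathcal F$ and any random $f\in\mathcal F$ with finitely many values, there is a distribution $\pi$ on $\mathcal K$ with
$$\mathbb E_{a\sim\pi}\bar f(a)-\mathbb E\min f\le\alpha+\sqrt{\beta V},\qquad V=\mathbb E_f\,\mathbb E_{a\sim\pi}\big(f(a)-\bar f(a)\big)^2,\tag{3}$$
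where $\alpha=1/T$ and $\beta=Cd^4\log(Td/m)$.

**Lemma 4** *If $f\in L$ is random with finitely many values and mean $\bar f$, then (3) holds for some $\pi$ supported on $X$, with $\beta=Cd^4\lambda\ge1$ and $\alpha=6\sqrt\beta/T$.*

PROOF: By John's theorem, $A=a_0+Q\mathcal K$ with $\mathbb B\subseteq\mathcal K\subseteq d\mathbb B$. Since $A\subseteq\mathbb B$, the matrix $Q$ has operator norm at most 1. For $f\in L$, the function $y\mapsto\frac12\big(f(a_0+Qy)+m\|y\|^2\big)$ lies in $\mathcal F$, and $m\|y\|^2\le1/T$ on $\mathcal K$. Lattimore's theorem therefore gives (3) on $A$ with $\alpha=3/T$.

Rounding $\pi$ to $X$ changes the left side by at most $1/T$, and changes $\sqrt V$ by at most $2/T$. □

For two distributions, let $\mathrm{aff}$ denote the integral of the geometric mean of their densities. We use the standard bound on total variation distance
$$\mathrm{TV}^2\le2(1-\mathrm{aff}).\tag{4}$$
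For $y\in[0,1]$, let $P_y$ be the law of a bit with mean $(1+2y)/4$. By (4), $\mathrm{aff}(P_y,P_{y'})\le1-(y-y')^2/8$.

**Lemma 5** *Let Ψ be a finite set of maps from $X$ to $X$, let $q$ be a distribution on Ψ with full support, and let $\gamma>0$. There are a distribution $\pi$ on $X$ and full-support distributions $q_{a,b}$ on Ψ, for $a\in X$ and $b\in\{0,1\}$, such that for all $\psi\in\Psi$ and $l\in L$,*
$$\gamma\sum_a\pi(a)\big(l(a)-l(\psi(a))\big)+\sum_{a,b}\pi(a)P_{l(a)}(b)\sqrt{\frac{q(\psi)}{q_{a,b}(\psi)}}\ \le\ 1+\kappa,\tag{5}$$
*where $\kappa=\gamma\alpha+2\gamma^2\beta$, with $\alpha,\beta$ as in Lemma 4.*

PROOF: Require $q_{a,b}\ge q/3$, and use the variables $\pi$ and $\omega_{a,b}=\pi(a)q_{a,b}$. They range over a compact convex set. The left side of (5) is linear plus a nonnegative combination of terms $\pi(a)^{3/2}\omega_{a,b}(\psi)^{-1/2}$. Each term is the perspective of a convex function, so it is convex. It is continuous on our set when given the value 0 at $\pi(a)=0$.

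By the minimax theorem (Fan, 1953), it suffices to satisfy (5) on average under a given finitely supported distribution of pairs $(\psi,l)$.

Let $f_\psi=\mathbb E[l\mid\psi]$, taking $f_\psi=0$ if $\psi$ has probability zero. Let $\bar f=\mathbb E\,l$ and $f_q=\sum_\psi q(\psi)f_\psi$. Take $\pi$ and $V$ from Lemma 4 for the random function $f_\psi$, and set
$$q_{a,b}(\psi)=q(\psi)\,P_{f_\psi(a)}(b)\big/P_{f_q(a)}(b).$$
This is a distribution because $P_y$ is affine in $y$. It is at least $q/3$ because every bit probability lies in $[\frac14,\frac34]$.

Since $\mathbb E\,l(\psi(a))=\mathbb E f_\psi(\psi(a))\ge\mathbb E\min f_\psi$, the first term of (5) averages to at most $\gamma(\alpha+\sqrt{\beta V})$. The second averages to
$$\mathbb E_\psi\mathbb E_{a\sim\pi}\,\mathrm{aff}\big(P_{f_\psi(a)},P_{f_q(a)}\big)\le1-\tfrac18\,\mathbb E_\psi\mathbb E_{a\sim\pi}\big(f_\psi(a)-f_q(a)\big)^2\le1-V/8,$$
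because the mean $\bar f(a)$ minimizes mean squared error. Finally, $\gamma\sqrt{\beta V}-V/8\le2\gamma^2\beta$. □

PROOF OF THEOREM 3: Take a smallest $\epsilon$-cover and round its values to $X$. This gives a set Ψ of size $N\le e^{h_\Phi(\epsilon)}$. A learner that plays in $X$ has $\rho_T^\Phi\le\rho_T^\Psi+\epsilon T+1$.

Start with $q_1$ uniform on Ψ. In round $t$, apply Lemma 5 to $q_t$ and play $a_t\sim\pi$. Draw a bit $b_t\sim P_{l_t(a_t)}$ and set $q_{t+1}=q_{a_t,b_t}$.

Let $R_t(\psi)=\mathbb E_t[l_t(a_t)-l_t(\psi(a_t))]$. By (5),
$$\mathbb E_t\sqrt{q_t(\psi)/q_{t+1}(\psi)}\le1+\kappa-\gamma R_t(\psi)\le e^{\kappa-\gamma R_t(\psi)}.$$
So
$$Z_t(\psi)=\sqrt{q_1(\psi)/q_{t+1}(\psi)}\;\exp\sum_{j\le t}\big(\gamma R_j(\psi)-\kappa\big)$$
is a nonnegative supermartingale starting at 1. Except with probability $e^{-\lambda}$, we have $Z_T(\psi)\le Ne^\lambda$ for all $\psi$. The square root is at least $N^{-1/2}$, so
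$$\sum_tR_t(\psi)\le\alpha T+2\gamma\beta T+\frac{\frac32\log N+\lambda}{\gamma}.$$
By Azuma's inequality, except with probability $e^{-\lambda}$, each realized regret exceeds this by at most $\sqrt{2T(\log N+\lambda)}$. Choose $\gamma=\sqrt{(\log N+\lambda)/(\beta T)}$. □

PROOF OF THEOREM 1(b): Under the norm $\max_{x\in X}\|\phi(x)\|$, the restrictions of Φ to $X$ lie in the unit ball of a space of dimension at most $dp$. A volume argument gives $h_\Phi(1/T)\le dp\log(3T)$, and Theorem 3 gives the first bound.

For the second, make corrections at points of $X$ until none is possible, then project the values onto $A$. By Lemma 2,
$$h_\Phi(\epsilon)\le\frac{4B^2}{\epsilon^2}\log\big(1+5^d|X|\big)\le\frac{CB^2d\lambda}{\epsilon^2}.$$
Apply Theorem 3 with $\epsilon=d^{5/4}\sqrt{B\lambda}\,T^{-1/4}$. If this exceeds 1, use $\rho_T^\Phi\le T$ instead. The learner runs whichever choice has the smallest bound. □

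## 3. A Matching Lower Bound

**Theorem 6** *Let $A=\mathbb B$, let $n=2^{D-1}$ with $2\le n\le T$, and let $d\ge CD^9$. Put $\epsilon=\frac1{100}\sqrt{n/T}$. There is a set Φ of at most $2^{2n}$ continuous maps from $\mathbb B$ to $\epsilon\mathbb B$ such that every learner has, on some fixed loss sequence,*
$$\mathbb E\,\rho_T^\Phi\ge c\sqrt{nT}/D^7.$$
*The maps have squared norm at most $3\epsilon^2(d+6n)$ in $\mathcal H^d$, for an RKHS of dimension at most $d+6n$ with $K(a,a)\le1$.*

Like the swap-regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024), the construction walks through the leaves of a tree. Like that of Anagnostides et al. (2026a), it embeds the tree using nearly orthogonal vectors. We add two ingredients. The first is a family of rotations, spanned by $O(n+d)$ features, which a learner can defeat only by predicting a sign attached to the current leaf. The second is a convex loss that hides this sign for $T/n$ rounds.

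### 3.1. The Transformations

Take the complete binary tree with $D$ levels and root $o$. Number its leaves $1,\dots,n$ from left to right. Write $|I|$ for the depth of node $I$, with $|o|=0$. Set
$$\theta=\frac1{120D^2},\qquad\mu=\frac{\theta^2}3,\qquad W=\frac{16D}\theta,\qquad\tau=\frac1{4W^2}.$$

Fix unit vectors $e_I\in\mathbb R^d$, one per node, with $|\langle e_I,e_J\rangle|\le\mu$ for $I\ne J$. Such vectors exist once $d\ge3D/\mu^2=CD^9$. Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm d^{-1/2}\}^d$ fail with probability at most $4^De^{-d\mu^2/2}<1$.

Given signs $\sigma_I\in\{\pm1\}$, let $u_I=\sigma_Ie_I$. For $z\in\mathbb B$ write $X_I=X_I(z)=\langle z,u_I\rangle$.

Each internal node $I$, with left child $I'$ and right child $I''$, has a *triangle* of three arcs $(I,I')$, $(I,I'')$ and $(I',I'')$. These arcs have weight $|I|+1\le D$. Every node lies on at most four arcs. For an arc $(I,J)$, write $b_{IJ}$ for its weight, and define the gate
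$$\chi_{IJ}(z)=\min\Big\{1,\ \big(\max\{|X_I|,|X_J|\}/\theta-1\big)_+\Big\}.$$
The gates do not depend on the signs. Define
$$v(z)=\tfrac12u_o-z+\sum_{(I,J)}b_{IJ}\,\chi_{IJ}(z)\,\big(X_Iu_J-X_Ju_I\big).$$

For a leaf $i$, let $P_i$ be the set of $D$ nodes on the path from $o$ to $i$, and let $G_i=\sum_{I\in P_i}u_I$. Let $N_i$ be the set of right children of nodes of $P_i$ that are not themselves in $P_i$. All leaves at or below a node of $N_i$ come after $i$.

**Lemma 7** *For all signs, all $z\in\mathbb B$ and all leaves $i$:*

*(i) $\sum_{(I,J)}b_{IJ}\chi_{IJ}\,(|X_I|+|X_J|)\le W$;*

*(ii) $\|z+\tau v(z)\|\le1$;*

*(iii) $\langle G_i,v(z)\rangle\ge\frac3{10}-DX_i-2\sum_{J\in N_i}|J|\,X_J$.*

PROOF: (i) Let $S=\{I:|X_I|>\theta\}$ and $k=|S|$. For suitable signs,
$$k\theta\le\sum_{I\in S}|X_I|=\Big\langle z,\sum_{I\in S}\pm e_I\Big\rangle\le\sqrt{k+k^2\mu}.$$
Thus $k\le3/(2\theta^2)$, and then $\sum_{I\in S}|X_I|\le2/\theta$. Charge each arc with a nonzero gate to its endpoint of larger $|X_I|$, which lies in $S$. The total is at most $D\cdot4\cdot2\cdot2/\theta=W$.

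(ii) By (i), $\|v(z)\|\le2W$. Each vector $X_Iu_J-X_Ju_I$ is orthogonal to $z$, so $\langle z,v(z)\rangle\le\frac12-\|z\|^2$. Hence
$$\|z+\tau v(z)\|^2\le(1-2\tau)\|z\|^2+\tau+4\tau^2W^2\le1.$$

(iii) We make two replacements in the expansion of $\langle G_i,v(z)\rangle$.

First, replace each $\langle G_i,u_J\rangle$ by $\mathbf 1[J\in P_i]$, from which it differs by at most $D\mu$. By (i), the total error is at most $2D\mu W=32/360<1/10$. After this, only the triangles of nodes in $P_i$ contribute, and they contain at most $3D$ arcs.

Second, replace the gates on these arcs by 1. A gate below 1 has $|X_I|,|X_J|<2\theta$, so the total error is at most $3D\cdot D\cdot4\theta=1/10$.

An arc $(I,J)$ now contributes its weight times $X_I\mathbf 1[J\in P_i]-X_J\mathbf 1[I\in P_i]$. Summing over the triangle of $I\in P_i$ gives $|I|+1$ times
$$\begin{cases}X_I-X_{I'}-2X_{I''}&\text{if the path continues to }I',\\ X_I-X_{I''}&\text{if the path continues to }I''.\end{cases}$$
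Write the path as $I_0,\dots,I_{D-1}=i$. Summation by parts gives
$$\sum_{j=0}^{D-2}(j+1)(X_{I_j}-X_{I_{j+1}})=\sum_{I\in P_i}X_I-DX_i=\langle G_i,z\rangle-DX_i.$$
The term $\langle G_i,z\rangle$ cancels the contribution of $-z$ in $v(z)$. What remains is $\frac12-DX_i-2\sum_{J\in N_i}|J|X_J$. Subtracting the two errors proves the claim. □

Let $z(a)=a/\max\{\epsilon,\|a\|\}$. The set Φ has one map for each choice of signs:
$$\phi_\sigma(a)=\epsilon\big(z(a)+\tau\,v(z(a))\big).$$
Each is continuous, and takes values in $\epsilon\mathbb B$ by Lemma 7(ii).

### 3.2. The Losses

For $\|g\|\le1$, define on $\mathbb B$
$$F_g(a)=\max\big\{-\langle g,a\rangle+(\|a\|-\epsilon)_+,\ \ 3\|a\|-4\epsilon\big\}.$$
This function is convex and 3-Lipschitz, with values in $[-1,3]$. Its first branch is at least $-\epsilon\langle g,z(a)\rangle$, and is the larger branch when $\|a\|\le\epsilon$. So
$$F_g(a)\ge-\epsilon\langle g,z(a)\rangle\ \text{ on }\mathbb B,\qquad F_g(a)=-\langle g,a\rangle\ \text{ on }\epsilon\mathbb B.\tag{6}$$
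When $\|a\|\ge3\epsilon$, the first branch is at most $2\|a\|-\epsilon\le3\|a\|-4\epsilon$, so $F_g(a)$ does not depend on $g$. Consequently, for every $a$,
$$|F_g(a)-F_{g'}(a)|\le3\epsilon\|g-g'\|.\tag{7}$$

PROOF OF THEOREM 6: Draw the signs independently and uniformly. Let $m=\lfloor T/n\rfloor$, and split the first $nm\ge T/2$ rounds into $n$ blocks of length $m$. In block $i$, use
$$l_t=\tfrac16\big(F_{G_i/D}+2+\zeta_t\big),$$
where the $\zeta_t$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. After the last block, use $l_t=0$. These losses lie in $L$ and do not depend on the learner.

Fix a round $t$ in block $i$, and let $z_t=z(a_t)$. By (6),
$$l_t(a_t)-l_t(\phi_\sigma(a_t))\ge\frac{\epsilon\tau}{6D}\,\langle G_i,v(z_t)\rangle.\tag{8}$$
We bound the expectation of each term in Lemma 7(iii).

*Later nodes.* For $J\in N_i$, the sign $\sigma_J$ appears in none of $G_1,\dots,G_i$. It is therefore independent of $a_t$, and $\mathbb E X_J(z_t)=0$.

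*The current leaf.* The sign $\sigma_i$ appears only in $G_i$. Condition on all other signs, the learner's coins, and the noise before block $i$. Compare the laws of the $m$ observations in block $i$ under $\sigma_i=1$ and $\sigma_i=-1$. Given the earlier observations, the next action is the same in both cases. By (7), the two densities of the next observation, multiplied by 6, are translates of each other by at most $\Delta=6\epsilon/D$.

The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So these translates have affinity at least $1-\pi^2\Delta^2/8$. Integrating out the observations from last to first, the two joint laws have affinity at least
$$(1-\pi^2\Delta^2/8)^m\ge1-m\pi^2\Delta^2/8.$$
Since $X_i(z_t)=\sigma_i\langle z_t,e_i\rangle$ and $|\langle z_t,e_i\rangle|\le1$, inequality (4) gives
$$\mathbb E X_i(z_t)\le\mathrm{TV}\le\frac{\pi\Delta\sqrt m}2=\frac{3\pi\epsilon\sqrt m}D\le\frac1{10D}.$$

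Lemma 7(iii) now gives $\mathbb E\langle G_i,v(z_t)\rangle\ge1/5$. Summing (8),
$$\mathbb E\,\rho_T^\Phi\ge\frac{\epsilon\tau T}{60D}=\frac{c\sqrt{nT}}{D^7}.$$
Some realization of the signs and noise gives at least this expected regret.

*The kernel.* Consider the following features of $a$, with $z=z(a)$:

- the constant 1;
- the $d$ coordinates of $z$;
- for each arc, $b_{IJ}\chi_{IJ}(z)\langle z,e_I\rangle/W$ and $b_{IJ}\chi_{IJ}(z)\langle z,e_J\rangle/W$.

Divide them all by $\sqrt3$, and let $K$ be the inner product of feature vectors. There are $1+d+6(n-1)\le d+6n$ features, and none depends on $\sigma$. Lemma 7(i) gives $K(a,a)\le1$. Each $\phi_\sigma$ is a matrix times the feature vector. Since $\tau W\le1$, every column of this matrix has norm at most $\sqrt3\,\epsilon$. Hence $\|\phi_\sigma\|^2\le3\epsilon^2(d+6n)$. □

PROOF OF THEOREM 1(c): Let $n$ be the largest power of two not exceeding $\min\{p/12,\ B\sqrt T,\ T\}$. The hypotheses give $n\ge2$, $d\ge CD^9$ and $d+6n\le p$. Moreover,
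$$3\epsilon^2(d+6n)\le\frac{3\,B\sqrt T\cdot7B\sqrt T}{10^4\,T}\le B^2.$$
Take the convex hull of the set in Theorem 6. This preserves the norm bound and can only increase the regret. □

The same construction shows that Theorem 3 is tight for every growth rate of the entropy.

**Corollary 8** *Let $H:(0,\infty)\to[4,\infty)$ be nonincreasing, and let*
$$R=\min\Big\{T,\ \inf_{x>0}\big(xT+\sqrt{TH(x)}\big)\Big\}.$$
*Every Φ with $h_\Phi\le H$ admits regret at most $Cd^2\lambda R$ with probability $1-\delta$. If $A=\mathbb B$ and $d\ge C\log^9T$, some Φ with $h_\Phi\le H$ forces expected regret at least $cR/\log^7T$.*

PROOF: The upper bound is Theorem 3. For the lower bound, let $n\in[2,T]$ be the largest power of two with $2n\le H(\sqrt{n/T})$, and take Φ from Theorem 6. For $x\le\sqrt{n/T}$ we have $h_\Phi(x)\le2n\le H(x)$. For larger $x$, the zero map alone is a cover. By maximality, either $2n>T$ or $H(\sqrt{2n/T})<4n$. In both cases $R\le4\sqrt{nT}$. □

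For example, entropy of order $x^{-k}$ gives the rate $T^{(k+1)/(k+2)}$.

## 4. Specific Algorithms

Each bound below is for arbitrary losses in $L$ under bandit feedback.

**Linear Regret** The affine maps from $A$ to itself have $p=d+1$. Theorem 1(b) gives regret $O(d^3\lambda\sqrt T)$ on every feasible region. The extensive-form transformations of Gordon et al. are linear, so they are covered after restricting to the affine hull of $A$ and rescaling.

**Finite-Element Regret** On a polytope with $p$ corners, use barycentric coordinates as features. The feature vector has norm at most 1. The columns of a transformation lie in $A$, so $B=\sqrt p$ suffices. Theorem 1(b) gives regret $O(d^{5/2}\lambda\sqrt{pT})$, and Fig. 1 gives $O(\sqrt{d/r}\,(p\lambda)^{1/4}T^{3/4})$.

**Discontinuous Transformations** On $A=[-1,1]$, let $\phi_x(a)=1$ for $a\le x$ and $\phi_x(a)=-1$ otherwise, where $|x|\le\frac12$. These maps move every point by at least $\frac12$, so no fixed-point subroutine exists. They have at most $|X|+1$ distinct restrictions to $X$, and Theorem 3 gives regret $O(\lambda\sqrt T)$.

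## 5. Regret and Equilibria

Consider a game with finitely many players, each with a feasible region $A_i$ as in Sec. 2. Player $i$ has a jointly continuous loss $l^i$ with values in $[0,1]$, convex and 1-Lipschitz in its own action. A distribution over joint actions is an **$\epsilon$-approximate Φ-equilibrium** if
$$\mathbb E\big[l^i(a)-l^i(\phi(a_i),a_{\neg i})\big]\le\epsilon\qquad\text{for all }i\text{ and all }\phi\in\Phi_i.\tag{9}$$
It is a **correlated equilibrium** if (9) holds with $\epsilon=0$ for all measurable transformations.

Under the empirical distribution of play, the left side of (9) is player $i$'s average regret against $\phi$. Players who run Fig. 1 with independent coins therefore reach an $\epsilon$-approximate Φ-equilibrium, with high probability, after $\tilde O(d^2B^2r^{-2}\epsilon^{-4})$ rounds. Letting $B$ grow gives correlated equilibrium, with polynomial work per round.

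**Corollary 9** *Suppose each player runs Fig. 1 with a Gaussian kernel, restarting in epochs $j=1,2,\dots$ with $T=2^j$, $B=j$ and $\delta=4^{-j}$, and playing arbitrarily in the finitely many epochs with $s>r$. With probability 1, every weak limit point of the empirical distributions of play is a correlated equilibrium.*

PROOF: Theorem 1(a) applies to each prefix of an epoch, since the adversary could use zero losses afterward. Take a union bound over the $2^j$ prefixes and apply the Borel–Cantelli lemma. Almost surely, the regret is then at most $o(t)$ against every member of $\mathcal H^d$ that maps $A_i$ into itself.

The Gaussian RKHS is uniformly dense in the continuous functions on a compact set (Steinwart, 2001). Let $\phi:A_i\to A_i$ be continuous and $\gamma\in(0,1)$. An element of $\mathcal H^d$ uniformly within $\gamma r$ of $(1-\gamma)\phi$ maps $A_i$ into itself and is within $2\gamma$ of $\phi$. So every weak limit point satisfies (9) with $\epsilon=0$ for all continuous $\phi$.

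A measurable $\phi$ can be approximated by continuous maps in $L^1$ of the limit's marginal on $A_i$. Projecting their values onto $A_i$ preserves the approximation. Since the losses are Lipschitz, (9) extends to $\phi$. □

## 6. Discussion

No Φ-regret against convex losses can be achieved without fixed points, without an external-regret algorithm over Φ, and with one observed number per round. The worst-case rate is $\sqrt{pT}$ until the dimension $p$ reaches about $B\sqrt T$, and $\sqrt B\,T^{3/4}$ beyond that point. In particular, for no $\gamma>0$ is there a bound $\mathrm{poly}(d)\,T^{3/4-\gamma}$ valid for all bounded kernels, even with $B=1$.

Three questions remain open. The learner of Theorem 3 is not computationally efficient, so we attain the $\sqrt{pT}$ rate only with unrestricted computation. We have not optimized the powers of $d$ and $\log T$. Finally, our lower bound lets $d$ grow polylogarithmically with $T$, so it does not determine the exponent in a fixed dimension.
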